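# Layer-wise Training Maximizes the Margin of Homogeneous Networks When the Layers Take Turns Often Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient flow with the exponential loss on multi-homogeneous networks when every layer has its own time-dependent learning rate, which may vanish. The smoothed normalized margin of Lyu and Li is non-decreasing under every such schedule. We ask which schedules also lead to a KKT point of the max-margin problem. Cut training into rounds, each ending once every layer has by itself divided the loss by $e$, and let $\mathcal L_r$ be the loss after round $r$. We prove that a KKT limit point is guaranteed if and only if $\sum_r 1/\log(1/\mathcal L_r)=\infty$. For two-layer networks, including ReLU networks, this holds for all schedules. For deeper smooth networks it holds for a class of schedules that includes cyclic layer freezing. When the sum is finite, a ReLU network with two neurons can stall at an arbitrarily small fraction of the margin reached by ordinary gradient flow. We also prove that polynomial networks converge in direction when the loss falls by a bounded factor per round, and that slightly slower alternation destroys this. On three training points, the weights of a two-layer linear network can circle forever, and a test prediction then changes sign infinitely often.

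## 1 Introduction

Many classifiers fit a given training set, and the theory of implicit bias asks which of them a gradient method selects. For linear models on separable data the answer is the max-margin classifier (Soudry et al., 2018). For homogeneous networks, Lyu & Li (2020) proved two facts that hold once the loss is small. A smoothed normalized margin never decreases, and every limit direction is that of a KKT point of the max-margin problem. They also gave a smooth "Mexican hat" model whose direction does not converge. Ji & Telgarsky (2020) later excluded such behavior for networks definable in an o-minimal structure, which covers the usual architectures.

Most of these networks are homogeneous in each layer separately:
$$
\Phi(c_1w_1,\dots,c_mw_m;X)=c_1^{k_1}\cdots c_m^{k_m}\,\Phi(w_1,\dots,w_m;X)\qquad(c_i>0).\tag{1}
$$
In this case Lyu & Li (2020, Appendix H) bound the growth of the margin from below by a sum with one non-negative term per layer. No term involves the speed of another layer. The margin therefore remains monotone if the layers run on separate clocks, or are frozen and trained in turn, as is done in practice to save computation or memory (Brock et al., 2017; Luo et al., 2024). This suggests a question. *Every layer-wise schedule increases the margin, but which schedules maximize it?*

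### 1.1 Main Results

We measure progress by $\alpha=\log(1/\mathcal L)$, where $\mathcal L$ is the training loss. The increase of $\alpha$ splits into non-negative contributions of the layers. A *round* ends as soon as every layer has contributed at least $1$ since the end of the previous round. Let $a_0$ be the initial value of $\alpha$, let $a_r$ be its value after round $r$, and put
$$
S:=\sum_{r\ge0}\frac1{a_r}.
$$

**Our Contribution.** First, *when is a KKT point reached?* The condition is $S=\infty$. It is necessary at every depth and for every schedule. It is sufficient for every schedule on two layers. For deeper smooth networks it is sufficient under a regularity condition on the schedule.

Second, *does the direction converge?* For polynomial networks it does if $a_{r+1}-a_r$ is bounded. If $a_{r+1}-a_r$ grows like an arbitrarily small power of $r$, the limit set can be a circle. So the Mexican hat phenomenon occurs in an ordinary bilinear network, from an open set of initializations.

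As an illustration, train the layers cyclically, and in sweep $r$ train each layer until the loss has fallen by the factor $e^{D_r}$. For polynomial networks we obtain the following, where $\epsilon\in(0,1]$ is arbitrary.

| $D_r$ | Outcome |
|---|---|
| constant | convergence to a KKT direction |
| $\log r$ | some limit point is a KKT direction |
| $(\log r)^{1+\epsilon}$ | training can stall far from every KKT direction |
| $Dr^{\epsilon}$, $D$ large | the direction can circle forever |

## 2 Related Work

**Implicit Bias in Homogeneous Networks.** The KKT theorem of Lyu & Li (2020) and Nacson et al. (2019) has been extended to convergent adaptive preconditioners (Wang et al., 2021), steepest descent (Tsilivis et al., 2024), nearly homogeneous networks (Cai et al., 2025), and Adam and Muon (Gronich & Vardi, 2026a). The last work allows different constant base rates for different parameter groups. Gronich & Vardi (2026b) show that the bias of Adam depends on its global schedule. For gradient flow a global schedule only reparametrizes time. We know of no earlier result in which the relative rates of the layers vary arbitrarily.

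**Comparison with Per-layer Margin Maximization.** Soudry et al. (2018) treat networks with one trainable layer. Vardi et al. (2022) show that in linear networks a KKT point maximizes the margin in each layer when the others are fixed. The converse fails, because different layers may need different Lagrange multipliers. Our criterion says when training forces these multipliers to agree.

**Block Coordinate Methods.** It is classical that block methods can cycle (Powell, 1973), and that they can stop at non-stationary points when the blocks are coupled non-smoothly (see Tseng, 2001). Bolte & Pauwels (2022) give smooth convex examples of non-convergence. For definable objectives with smooth coupling, bounded proximal alternating sequences converge (Attouch et al., 2010).

Soft-max smoothing is a known remedy for stalling (Meshi et al., 2012). The nearest analogue of our criterion that we know is Chizat's (2024) characterization of the concave annealing schedules for which Sinkhorn's algorithm solves optimal transport. Our problem is non-convex, and its temperature is set by the growth of the weights.

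**Other Works.** The example of Lyu & Li (2020, Appendix J) is built on the non-analytic function of Absil et al. (2005). Our mechanism is closer to that of Dinh et al. (2009), who showed that a sub-Riemannian gradient flow of a polynomial can accumulate on a closed curve. Our use of relative entropy between dual variables follows Ji & Telgarsky (2021).

## 3 Preliminaries

**Basic Notations.** The parameter is $\theta=(w_1,\dots,w_m)$ with $m\ge2$, and we call $w_i$ the $i$-th layer. For data $(X_n,Y_n)$, $n\in[N]$, put $q_n=Y_n\Phi(\theta;X_n)$. We write $\rho_i=\|w_i\|$, $\hat w_i=w_i/\rho_i$ and $R=\prod_i\rho_i^{k_i}$. The *direction* $\hat w=(\hat w_1,\dots,\hat w_m)$ lies in a product of spheres $\mathcal M$. The normalized margin and its smoothed version are
$$
\bar\gamma=\frac{\min_nq_n}{R}=\min_nq_n(\hat w),\qquad \tilde\gamma=\frac{\alpha}{R}.
$$
We write $\partial^\circ$ for the Clarke subdifferential. A locally Lipschitz function $f$ *admits a chain rule* if, along every absolutely continuous curve, $\frac{d}{dt}f(\theta)=\langle h,\frac{d\theta}{dt}\rangle$ for almost every $t$ and all $h\in\partial^\circ f(\theta)$. Locally Lipschitz semialgebraic functions have this property (Davis et al., 2020).

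**Layer-wise Gradient Flow.** Let $\eta_i(t)\ge0$ be measurable and locally bounded. A *trajectory* is a locally absolutely continuous curve such that, for almost every $t\ge0$,
$$
\frac{dw_i}{dt}=\eta_i(t)\sum_ne^{-q_n}h_{n,i},\qquad h_n=(h_{n,1},\dots,h_{n,m})\in\partial^\circ q_n(\theta).
$$
Put $p_n=e^{-q_n}/\mathcal L$ and $g_i=\sum_np_nh_{n,i}$.

**Schedules and Rounds.** The chain rule gives $\frac{d\alpha}{dt}=\sum_i\eta_i\mathcal L\|g_i\|^2$. The *share* $\pi_i$ of layer $i$ is the fraction of this sum due to its $i$-th term. We use $\alpha$ as time, and a prime always denotes $d/d\alpha$. The flow becomes
$$
w_i'=\pi_i\,g_i/\|g_i\|^2.\tag{2}
$$
A *schedule* is the probability vector $\pi$, as a measurable function of $\alpha-a_0$. It does not change when all rates are multiplied by a common factor, such as the loss-based factor of Lyu & Li (2020). On a smooth network, any schedule can be prescribed by solving (2).

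Given $a_r$, let $a_{r+1}$ be the least number with $\int_{a_r}^{a_{r+1}}\pi_i\,d\alpha\ge1$ for all $i$. If there is none, all later $a_j$ are $\infty$ and contribute zero to $S$. The differences $a_r-a_0$ depend only on the schedule. Hence so does the finiteness of $S$. If $S$ is finite, then $S\to0$ as $a_0\to\infty$, by dominated convergence.

A schedule is *regular* if, for some $B$, every round can be cut into at most $B$ intervals, each of which has length at most $1$ or has constant $\pi$. A *cyclic* schedule trains the layers one at a time in a fixed order. In sweep $r$ each layer gets a *stage* of $\alpha$-length $D_r$, where $\sum_rD_r=\infty$. Every cyclic schedule is regular (Appendix F).

**KKT Directions.** Let $\bar\gamma(\hat w)>0$. We denote by $\Lambda_i(\hat w)$ the compact set of probability vectors $p$ that are supported on $\arg\min_nq_n(\hat w)$ and satisfy
$$
\sum_np_nh_{n,i}=k_i\bar\gamma(\hat w)\,\hat w_i\quad\text{for some }h_n\in\partial^\circ q_n(\hat w).\tag{3}
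$$
These are the multipliers of layer $i$. We call $\hat w$ a *KKT direction* if one choice of $p$ and $(h_n)$ satisfies (3) for all $i$. KKT directions are exactly the directions of the KKT points of
$$
\text{(P)}\qquad\min\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_n(\theta)\ge1\quad\forall n\in[N].
$$
Indeed, given (3), take $w_i=c\sqrt{k_i}\,\hat w_i$ with $c$ chosen so that $\min_nq_n=1$, and use the multipliers $c^2p$. Conversely, normalize the multipliers of a KKT point and apply Euler's identity in each layer.

## 4 Layer-wise Gradient Flow on Multi-homogeneous Models

### 4.1 Assumptions

The following are assumed throughout.

- **(A1)** (Regularity). Each $q_n$ is locally Lipschitz and admits a chain rule.
- **(A2)** (Multi-homogeneity). Equation (1) holds with all $k_i>0$.
- **(A3)** (Exponential Loss). $\mathcal L=\sum_ne^{-q_n}$.
- **(A4)** (Separability). $\mathcal L(\theta(0))<1$.
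- **(A5)** (Training Continues). $\int_0^\infty\sum_i\eta_i\,dt=\infty$.

Some results use one of two smoothness conditions.

- **(S1)** For $i\ge2$, all elements of $\partial^\circ q_n(\theta)$ have the same $i$-th block, whenever no layer vanishes.
- **(S2)** Each $q_n$ is $\mathcal C^2$ wherever no layer vanishes.

Condition (S2) implies (S1), and two-layer ReLU networks satisfy (S1). Under (S1), $\hat w$ is a KKT direction if and only if $\bigcap_i\Lambda_i(\hat w)\neq\emptyset$.

Our starting point is a direct adaptation of the argument of Lyu & Li (2020).

**Proposition 4.1.** *Along every trajectory, $\tilde\gamma$ is non-decreasing, $\mathcal L\to0$, and $\bar\gamma$ and $\tilde\gamma$ have a common limit $\gamma_\infty>0$.*

### 4.2 Main Theorem: The Criterion for Reaching KKT Points

**Theorem 4.2.** *Assume (S1), $S=\infty$, and at least one of the following:*

1. *$m=2$;*
2. *(S2) holds and the schedule is regular;*
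3. *at every limit point of $\hat w$, each $\Lambda_i$ has at most one element.*

*Then some limit point of $\hat w$ is a KKT direction. In particular, $\gamma_\infty$ is the margin of a KKT direction, and if $\hat w$ converges then its limit is a KKT direction.*

For smooth networks, case 3 holds when the gradients of the support vectors are linearly independent within each layer.

**Theorem 4.3.** *For every $m\ge2$ there are a multilinear network and $m$ training points, with maximal normalized margin $\gamma_*$, for which the following holds. For every $\epsilon>0$ there are $\delta>0$ and a non-empty open set $O\subset\mathcal M$ of separating directions such that every trajectory with $\hat w(0)\in O$ and $S<\delta$ has $\bar\gamma\le\epsilon\gamma_*$ at all times and has no KKT limit point. Ordinary gradient flow from the same initial point has $\bar\gamma\to\gamma_*$. For $m=2$, the network can be taken to be a fully-connected ReLU network with two neurons.*

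For any schedule with a finite sum, $S<\delta$ holds as soon as the initial weights are large enough. The two theorems therefore combine as follows.

**Corollary 4.4.** *Fix a schedule, arbitrary if $m=2$ and regular if $m\ge3$. The following are equivalent:*

1. *$S=\infty$;*
2. *every trajectory with this schedule, on every network satisfying (S2) and every dataset, has a KKT limit point.*

*For $m=2$, statement 2 may instead range over two-layer ReLU networks. For a cyclic schedule with $D_r\ge1$, statement 1 reads $\sum_r(D_1+\dots+D_r)^{-1}=\infty$.*

### 4.3 Main Theorem: Directional Convergence and a Bilinear Mexican Hat

**Theorem 4.5.** *Assume (S1) and $\sup_r(a_{r+1}-a_r)<\infty$. Then every limit point of $\hat w$ is a KKT direction. If the $q_n$ are also semialgebraic and satisfy (S2), then $\hat w$ has finite length and converges.*

Now consider $\Phi(u,v;X)=v^\top Xu$ with $u,v\in\mathbb R^5$. This is a two-layer linear convolutional network whose filter $u$ is applied to five disjoint patches.

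**Theorem 4.6.** *There are three training points and one test point for this network with the following property. Let $\epsilon\in(0,1]$, let $D$ be sufficiently large, and use the cyclic schedule $D_r=Dr^\epsilon$. For a non-empty open set of initializations, the limit set of $\hat w$ is a circle that contains no KKT direction. The normalized output on the test point has upper limit $(1+\sqrt5)/8$ and lower limit $-(1+\sqrt5)/8$.*

### 4.4 Other Main Results

**Non-smooth Coupling.** Without (S1), no speed of alternation suffices in general, and the layers have to be trained simultaneously. Put $S_{\rm sim}=\int_{a_0}^\infty\min_i\pi_i\,\frac{d\alpha}\alpha$.

**Theorem 4.7.** *If $S_{\rm sim}=\infty$, then some limit point is a KKT direction. Conversely, for every $m\ge2$, the stalling conclusion of Theorem 4.3 holds with $S_{\rm sim}$ in place of $S$, for a linear convolutional network with global max-pooling and one training point.*

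**Schedules Given in Clock Time.** The results also apply when the rates are prescribed as functions of $t$.

**Corollary 4.8.** *(a) Suppose that $\eta_i\le1$ and $\int_t^{t+T}\eta_i\ge c$ for all $i$ and $t$, where $c,T>0$. Then the rounds have bounded length, as Theorem 4.5 requires.*

*(b) Suppose that one layer at a time is trained at rate $1$, with switching times $1<t_1<t_2<\cdots$ such that $\sum_j1/\log t_j<\infty$. Then the network of Theorem 4.3 stalls from every sufficiently large multiple of any point of $O$.*

## 5 Proof Sketch

Complete proofs are in the appendices. This section explains the mechanism.

At loss $e^{-\alpha}$, the smoothed margin is a soft minimum of the $q_n(\hat w)$ at a temperature of order $1/\alpha$. A displacement of order $1/\alpha$ therefore changes the sample weights $p$ by a constant. Near a direction that is optimal for each layer separately, training layer $i$ pulls $p$ toward $\Lambda_i$. If these sets have no common point, then $p$ has to travel between them in every round. The trip raises $\log\tilde\gamma$ by order $1/\alpha$, however long the round is. Since $\tilde\gamma$ is bounded, this cannot happen in every round when $S=\infty$. In the stalling example these trips are essentially the only source of progress, so the total progress is $O(S)$.

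When the stages are long, the trips become negligible. Each layer then moves toward its own max-margin solution while keeping the margins of the support vectors equal. These motions do not span all directions along which the margins stay equal, so the limiting flow can come to rest where the margin still has a non-zero slope.

In our example, let $\Gamma$ be the margin still to be gained. The two layers prefer relative phases that differ by order $\Gamma$, and each keeps turning to restore its preference. In the time $\sigma=\log\alpha$, their common phase $\vartheta$ satisfies
$$
\frac{d\vartheta}{d\sigma}\asymp\Gamma,\qquad\frac{d\Gamma}{d\sigma}\asymp-\Gamma^2 .
$$
Thus $\Gamma\asymp1/\sigma$. The margin converges and the phase diverges.

## 6 Discussion and Future Directions

Under ordinary gradient flow on a definable homogeneous network, the margin is monotone, the limit satisfies the KKT conditions, and the direction converges. Layer-wise schedules keep the first property and can destroy the other two. Several questions remain.

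- Is $S=\infty$ sufficient for irregular schedules on three or more smooth layers when the multipliers are not unique? Theorem 4.2 does not cover this case.
- What is the exact threshold for directional convergence? We only place it between $D_r=O(1)$ and $D_r\asymp r^\epsilon$.
- What happens from small random initializations, with discrete steps, or with the logistic loss? We treat flows with the exponential loss, and our negative results use open sets of large initializations.

## A Margin Monotonicity and Basic Estimates

In Appendices A, B, D and F, the positive constants $c,C$ may depend on the network, the data and the trajectory, but not on time.

**Proof of Proposition 4.1.** For $h_n\in\partial^\circ q_n(\theta)$ we have
$$
\langle h_{n,i},w_i\rangle=k_iq_n,\qquad\hat h_n:=(\rho_ih_{n,i}/R)_i\in\partial^\circ q_n(\hat w).
$$
Both follow from (1) at points of differentiability, and both pass to limits and convex hulls.

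Since $\alpha$ is non-decreasing, $q_n\ge\alpha\ge a_0>0$, so no layer vanishes. Let $H$ denote entropy. From $q_n=\alpha+\log(1/p_n)$ we get
$$
\nu:=\langle p,q\rangle=\alpha+H(p)\in[\alpha,\alpha+\log N].
$$
Put $\mu=\nu/R$. As $\langle g_i,w_i\rangle=k_i\nu$, there is $\xi_i\perp\hat w_i$ with
$$
g_i=\frac{k_i\nu}{\rho_i}(\hat w_i+\xi_i),\qquad\text{equivalently}\qquad\sum_np_n\hat h_{n,i}=k_i\mu(\hat w_i+\xi_i).\tag{4}
$$
In particular $\|g_i\|\ge k_i\nu/\rho_i$. Since $\|dw_i/dt\|\le\|g_i\|^{-1}d\alpha/dt$, the parameter is a locally Lipschitz function of $\alpha$, and (2) holds almost everywhere. Its radial and tangential parts are
$$
(\log\rho_i)'=\frac{\pi_i}{k_i\nu(1+\|\xi_i\|^2)},\qquad\hat w_i'=(\log\rho_i)'\,\xi_i.\tag{5}
$$
Using $\nu\ge\alpha$ and $\sum_i\pi_i=1$,
$$
(\log\tilde\gamma)'=\frac1\alpha-\sum_i\frac{\pi_i}{\nu(1+\|\xi_i\|^2)}\ \ge\ \sum_i\frac{\pi_i\|\xi_i\|^2}{\nu(1+\|\xi_i\|^2)}\ \ge\ 0.\tag{6}
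$$
Hence $\tilde\gamma(\theta(0))\le\tilde\gamma\le\bar\gamma\le\mu\le C$, and $R\asymp\alpha$.

Suppose that $\alpha$ is bounded. Then $R$ is bounded, and so are the non-decreasing norms $\rho_i$. This gives $d\alpha/dt\ge c\sum_i\eta_i$, which contradicts (A5). So $\alpha\to\infty$. Finally $0\le\bar\gamma-\tilde\gamma\le\mu-\tilde\gamma\le(\log N)/R\to0$. ∎

Define the *energy* of an interval $I$ by $\mathcal E(I)=\int_IE\,d\alpha$, where $E=\sum_i\pi_i\|\xi_i\|^2$. Also put $V=\sum_i\pi_i\|\xi_i\|$, so that $V\le\sqrt E$.

**Lemma A.1.** *The $\xi_i$ are bounded, $0\le(\log R)'\le1/\alpha$, and*
$$
\int_a^\infty E\,\frac{d\alpha}\alpha\le C\big(\gamma_\infty-\tilde\gamma(a)\big),\qquad\|\hat w'\|\le\frac{CV}\alpha,\qquad\|p'\|_1\le C\Big(V+\frac1\alpha\Big).\tag{7}
$$

*Proof.* Subgradients are bounded on $\mathcal M$, and $\mu$ is bounded below. So (4) bounds $\xi_i$. All claims except the last now follow from (5) and (6). For the last, write
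$$
q_n'=q_n(\log R)'+R\,\big(q_n(\hat w)\big)'.\tag{8}
$$
The second term is $O(V)$. Substitute (8) into $p_n'=-p_n(q_n'-\langle p,q'\rangle)$, and use $\sum_np_n|q_n-\nu|\le2H(p)\le2\log N$. ∎

From now on, whenever we evaluate $\xi_i$ at a chosen time, we choose a time at which (2) holds.

**Lemma A.2.** *Suppose that $\hat w\to\bar w$, $p\to\bar p$ and $\xi_i\to0$ along a sequence of times tending to infinity. Then $\bar p\in\Lambda_i(\bar w)$. If all the $\xi_i$ tend to zero along the sequence, then $\bar w$ is a KKT direction.*

*Proof.* The bound $p_n\le\exp(-R(q_n(\hat w)-\bar\gamma))$ shows that $\bar p$ is supported on the minimizers. Pass to a subsequence along which the $\hat h_n$ converge. The Clarke subdifferential has a closed graph, so (4) tends to (3). ∎

## B Reaching KKT Points

We call a sequence of rounds $I_j$, with left endpoints $b_j$, *quiet at $\bar w$* if
$$
b_j\to\infty,\qquad|I_j|/b_j\to0,\qquad\mathcal E(I_j)\to0,\qquad\sup_{I_j}\|\hat w-\bar w\|\to0 .
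$$

**Lemma B.1.** *If $S=\infty$, there is a quiet sequence at some limit point $\bar w$.*

*Proof.* Fix $\delta\in(0,1)$. The rounds with $a_{r+1}\ge(1+\delta)a_r$ have geometrically growing left endpoints, so they contribute a finite amount to $S$. Every other round of energy at least $\delta$ satisfies
$$
\frac1{a_r}\le\frac2\delta\int_{a_r}^{a_{r+1}}E\,\frac{d\alpha}\alpha.
$$
By (7), these rounds also contribute a finite amount. So infinitely many rounds have both relative length and energy below $\delta$. Let $\delta\to0$. Since $\|\hat w'\|\le C/\alpha$ and $\mathcal M$ is compact, a subsequence is quiet. ∎

Fix a quiet sequence. Since $\int_{I_j}\pi_i\ge1$, for each $i$ there is a time in $I_j$ at which $\|\xi_i\|^2\le\mathcal E(I_j)$. After passing to a subsequence, the values of $p$ at these times converge to a point
$$
p^{(i)}\in\Lambda_i(\bar w),\tag{9}
$$
by Lemma A.2. We may also assume that the curves $p(I_j)$ converge in the Hausdorff metric. Their limit $\mathcal K$ is compact and connected, and it contains every $p^{(i)}$.

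**Lemma B.2.** $\mathcal K\subset\bigcup_i\Lambda_i(\bar w)$.

*Proof.* Otherwise some closed ball $\mathcal B$ of radius $2\delta$, centered at a point of $\mathcal K$, misses the union. By Lemma A.2 and compactness, there is $c>0$ with the following property for all large $j$: at almost every time in $I_j$ with $p\in\mathcal B$, we have $\min_i\|\xi_i\|\ge c$. At these times $V\le E/c$. By (7), the length traveled by $p$ inside $\mathcal B$ during $I_j$ is at most
$$
C\big(\mathcal E(I_j)/c+|I_j|/b_j\big)\to0.
$$
But the curve comes within $\delta$ of the center, and it also approaches $p^{(1)}\notin\mathcal B$. So this length is at least $\delta$, a contradiction. ∎

With three or more layers, we must also prevent $p$ from drifting cheaply inside one set $\Lambda_i$ during a long stage.

**Lemma B.3.** *Let $J\subset[a,2a]$ be an interval. Suppose that $|J|\le1$, or that (S2) holds and $\pi$ is constant on $J$. Then the oscillation of $p$ on $J$ is at most $C(\mathcal E(J)+|J|/a)^{1/2}$.*

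*Proof.* The first case follows from (7) and the Cauchy–Schwarz inequality.

In the second case, choose $\alpha^*\in J$ with $E(\alpha^*)\le\mathcal E(J)/|J|$, and mark values at $\alpha^*$ with a star. Let
$$
\Psi(\alpha)=\mathrm{KL}(p^*\|p(\alpha))=\langle p^*,q\rangle-\alpha-H(p^*).
$$
Since $\langle p,q'\rangle=1$, we have $\Psi'=\langle p^*-p,q'\rangle$. We insert (8) and bound three terms.

- The radial term is $(\Psi+H(p^*)-H(p))(\log R)'$. Its absolute value is at most $(\Psi+\log N)/a$.
- The tangential term with weights $p$ has absolute value $\sum_ik_i\nu(\log\rho_i)'\|\xi_i\|^2\le E$.
- The tangential term with weights $p^*$ involves only the part of $\sum_np_n^*\nabla_{w_i}q_n(\hat w)$ orthogonal to $\hat w_i$. This part is Lipschitz in $\hat w$ and equals $k_i\mu^*\xi_i^*$ at $\hat w^*$.

Therefore
$$
|\Psi'|\le\frac{\Psi+\log N}{a}+E+C\sum_i\pi_i\|\xi_i^*\|\|\xi_i\|+C\|\hat w-\hat w^*\|V.
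$$
Because $\pi$ is constant, the sum has integral at most $(|J|E(\alpha^*))^{1/2}\mathcal E(J)^{1/2}\le\mathcal E(J)$. By (7), the last term has integral at most
$$
\frac Ca\Big(\int_JV\Big)^2\le\frac{C|J|\,\mathcal E(J)}a\le C\mathcal E(J).
$$
Gronwall's inequality, applied in both directions from $\alpha^*$, gives $\Psi\le C(\mathcal E(J)+|J|/a)$ on $J$. Pinsker's inequality finishes the proof. ∎

**Proof of Theorem 4.2.** Take the quiet sequence of Lemma B.1.

In case 1, the closed sets $\Lambda_1(\bar w)$ and $\Lambda_2(\bar w)$ cover the connected set $\mathcal K$, and both meet it. So they intersect.

In case 2, apply Lemma B.3 to the at most $B$ pieces of $I_j$. The oscillation of $p$ on $I_j$ tends to zero, so $\mathcal K$ is a single point. In case 3, $\mathcal K$ is finite and connected, so it is again a single point. By (9), this point lies in every $\Lambda_i(\bar w)$.

In each case, (S1) shows that $\bar w$ is a KKT direction. ∎

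## C Stalling

### C.1 Proof of Theorem 4.3

**The Network.** Let $w_i=(w_{i1},w_{i2})\in\mathbb R^2$ and
$$
q_n=w_{n1}\prod_{i\ne n}w_{i2},\qquad n\in[m].
$$
These are the outputs, on $m$ one-hot inputs in $\mathbb R^{2^m}$, of a linear convolutional network with filter size and stride $2$. We start from positive weights. They are non-decreasing, so they stay positive.

For $m=2$, we may instead take $\Phi=v_1\mathrm{ReLU}(u_1X)+v_2\mathrm{ReLU}(u_2X)$ with data $(1,+1)$ and $(-1,-1)$. The substitution $w_1=(u_1,-u_2)$, $w_2=(-v_2,v_1)$ gives the same $q_n$ on positive weights. Up to exchanging the neurons, every separating parameter has this form.

Put
$$
z_i=\log(w_{i1}/w_{i2}),\qquad\chi_i=\hat w_{i1}^2=\frac{e^{2z_i}}{1+e^{2z_i}},\qquad\omega_i=\frac{p_iq_i}\nu.
$$
Then $q_i/q_j=e^{z_i-z_j}$ and $g_i=\nu\,(\omega_i/w_{i1},\,(1-\omega_i)/w_{i2})$. Equation (2) gives
$$
z_i'=\frac{\pi_i}{\nu}\cdot\frac{\omega_i-\chi_i}{(\omega_i-\chi_i)^2+\chi_i(1-\chi_i)}.\tag{10}
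$$

At a positive direction, (3) says that $p_i=\chi_i$. So at a positive KKT direction all samples have the same margin and $\chi_i=1/m$ for all $i$. Let $z_*$ be the corresponding value of $z_i$. This direction is a global maximizer, because every separating direction satisfies $\bar\gamma^m\le\prod_i|\hat w_{i1}||\hat w_{i2}|^{m-1}$, and each factor is largest at $\chi_i=1/m$.

Limit points have positive margin, hence positive coordinates. By Corollary 4.8(a) and Theorem 4.5, whose proofs do not use this appendix, ordinary gradient flow converges to the maximizer.

**The Trap.** Choose $z_0$ with $z_0+2<z_*$ and $e^{z_0+2}\le\epsilon\gamma_*$. Let $O$ be the set of positive directions with $z_0<z_i<z_0+1$ for all $i$. We take $\delta\le1$, so that $q_n\ge\alpha\ge a_0>1$.

Consider the trajectory until some $z_i$ leaves $(z_0,z_0+2)$. During this time $c\le\chi_i<1/m$ and $|z_i'|\le C\pi_i/\alpha$. Here and below, constants depend only on $z_0$ and $m$. We make two observations.

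(i) *The minimum $z_{\min}$ is non-decreasing.* If $z_i=z_{\min}$, then $q_i$ is minimal. Since $qe^{-q}$ decreases for $q\ge1$, we get $\omega_i\ge1/m>\chi_i$. Hence $z_i'\ge0$.

(ii) *If $z_i'>0$, then $z_i\le z_{\min}+C/\alpha$.* Put $d=q_i-\min_nq_n$. Then $c\le\chi_i<\omega_i\le(1+d)e^{-d}$, so $d\le C$. Hence $z_i-z_{\min}\le d/\min_nq_n\le C/\alpha$.

In the round starting at $a_r$, some layer $j$ has $\int\pi_j\le1$. This is also true if the round never ends. Throughout the round we therefore have
$$
z_{\min}\le z_j\le z_{\max}(a_r)+C/a_r.
$$
By (ii), no $z_i$ can increase while it exceeds $z_{\max}(a_r)+2C/a_r$. Summing over rounds gives $z_{\max}\le z_{\max}(a_0)+2CS$.

If $\delta\le1/(2C)$, this bound and (i) show that the trajectory never leaves the interval. So no limit point is the positive KKT direction, and $\bar\gamma\le\hat w_{11}\le e^{z_0+2}\le\epsilon\gamma_*$ at all times. ∎

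### C.2 Proof of Theorem 4.7

By (7), $\int(\min_i\pi_i)\sum_i\|\xi_i\|^2\,d\alpha/\alpha<\infty$. If $S_{\rm sim}=\infty$, all the $\xi_i$ therefore tend to zero along one sequence of times tending to infinity. Lemma A.2 applies to a subsequence.

For the converse, take the single margin function $q=\min_nq_n$, with $q_n$ as above. It is obtained by concatenating the negated inputs, adding global max-pooling, and using the label $-1$. Its subgradients are the convex combinations of the gradients of the minimal $q_n$. So the KKT directions are unchanged. Equation (10) holds with $\nu=\alpha$ and with some probability vector $\omega$ supported on $\arg\min_iz_i$.

Work in the same interval as before. At almost every time, coordinates $z_i$ that coincide have the same derivative. Some minimal coordinate has $\omega_i\ge1/m$, so $z_{\min}'\ge0$. Every non-minimal coordinate has $\omega_i=0$ and $z_i'\le0$. Thus $z_{\max}'>0$ forces all coordinates to coincide, and then $z_{\max}'\le C\min_i\pi_i/\alpha$. Hence $z_{\max}\le z_{\max}(a_0)+CS_{\rm sim}$, and we conclude as before. ∎

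## D Rounds of Bounded Length

We prove Theorem 4.5. Let every round have length at most $B$.

**All Limit Points.** Let $\hat w(\alpha_j)\to\bar w$ with $\alpha_j\to\infty$, and fix $\delta\in(0,1)$. The interval $[\alpha_j,(1+\delta)\alpha_j]$ contains at least $\delta\alpha_j/B-2$ rounds. By (7), its energy is $o(\alpha_j)$, and $\hat w$ varies on it by at most $C\delta$. So one of these rounds has energy $o(1)$. Letting $\delta\to0$ slowly gives a sequence that is quiet at $\bar w$. By the first case of Lemma B.3, the points $p^{(i)}$ in (9) coincide. Hence $\bar w$ is a KKT direction.

**Finite Length.** We use the following theorem of Bolte et al. (2007, Theorem 3.1). Let $F$ be subanalytic, with closed domain, and continuous on its domain. Let $\operatorname{sl}F$ be the least norm of a limiting subgradient. Then near each critical point $x$, we have $|F-F(x)|^\beta\le C\operatorname{sl}F$ for some $\beta<1$. Near a non-critical point the same inequality is immediate.

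Apply this to $F=-\bar\gamma$ with domain $\mathcal M$. By compactness, there is $\beta\in[\frac12,1)$ such that
$$
|\bar\gamma-\gamma_\infty|^\beta\le C\operatorname{sl}F\quad\text{wherever }\bar\gamma\text{ is close enough to }\gamma_\infty.\tag{11}
$$

Put $\kappa_r=\mathcal E([a_r,a_{r+1}])+1/a_r$, which is bounded. By (7), $p$ and $\hat w$ vary by $O(\sqrt{\kappa_r})$ on the round. Each $\xi_i$ is a Lipschitz function of $(p,\hat w)$ along the trajectory, and has norm at most $\sqrt{\kappa_r}$ somewhere in the round. Hence $\|\xi_i(a_r)\|\le C\sqrt{\kappa_r}$.

Evaluate $p$ and $\hat w$ at $a_r$. For $u\in\mathcal M$, put $d=\|u-\hat w\|$. Taylor's formula on $\mathcal M$, together with $\mu-\bar\gamma\le C/a_r$, gives
$$
\bar\gamma(u)\le\langle p,q(u)\rangle\le\bar\gamma(\hat w)+C\kappa_r+C\sqrt{\kappa_r}\,d+C_0d^2 .
$$
Let $u$ maximize $\bar\gamma(u)-(C_0+1)d^2$. Comparison with $\hat w$ gives $d\le C\sqrt{\kappa_r}$ and $0\le\bar\gamma(u)-\bar\gamma(\hat w)\le C\kappa_r$. Optimality gives $\operatorname{sl}F(u)\le2(C_0+1)d$. For large $r$ we conclude that
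$$
\gamma_\infty-\tilde\gamma(a_r)\le C\kappa_r^{1/(2\beta)}.
$$
This follows from (11) when $\kappa_r$ is below a small constant, and it is trivial otherwise.

Let $T_r=\int_{a_r}^\infty E\,d\alpha/\alpha+1/a_r$. By (7), $T_r^\beta\le C\sqrt{\kappa_r}$. Since rounds have length at least $m$, we also have $T_r-T_{r+1}\ge c\kappa_r/a_r$. The length of $\hat w$ on the round is therefore at most
$$
\frac{C\sqrt{\kappa_r}}{a_r}\le C\,\frac{T_r-T_{r+1}}{T_r^\beta}\le C\big(T_r^{1-\beta}-T_{r+1}^{1-\beta}\big),
$$
which is summable. ∎

## E A Bilinear Mexican Hat

We prove Theorem 4.6. Constants in this appendix do not depend on the trajectory or on $D$.

### E.1 The Data

Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$, and write $u=(u_0,u_1,u_2)$ and $v=(v_0,v_1,v_2)$. Define the real bilinear forms
$$
\begin{aligned}
B_0&=u_0v_0+\tfrac32\operatorname{Re}(u_1v_1+u_2v_2),\\
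B_1&=\operatorname{Re}(u_1v_1-u_2v_2),\\
B_2&=\operatorname{Im}(u_1v_1-u_2v_2)-\tfrac34\operatorname{Re}(u_1v_1+u_2v_2)+\tfrac32u_0v_0 .
\end{aligned}
$$
The training points have label $+1$ and are the matrices of
$$
q_1=B_0+3B_1,\qquad q_2=B_0+3B_2,\qquad q_3=B_0-3B_1-3B_2 .
$$
The test point is the matrix of $v_0\operatorname{Re}u_1$.

For $u_0,v_0>0$, the direction is described by $x_k=u_k/u_0$ and $y_k=v_k/v_0$, $k=1,2$. Put $\zeta_k=x_ky_k$, and define real numbers $s,\tau$ by $(\zeta_1+\zeta_2)/2=1+s+\mathrm i\tau$. Then $B_0=u_0v_0(4+3s)$. The *ridge* $\{q_1=q_2=q_3\}$ is given by
$$
\zeta_1=1+s+\mathrm i(\tau+\tfrac34s),\qquad\zeta_2=1+s+\mathrm i(\tau-\tfrac34s).
$$
On the ridge $\bar\gamma=e^{-\Gamma}$, where
$$
\Gamma=\tfrac12\log(1+|x_1|^2+|x_2|^2)+\tfrac12\log(1+|y_1|^2+|y_2|^2)-\log(4+3s).
$$
Let $\varphi=(1+\sqrt5)/2$, so that $\varphi^2+\varphi^{-2}=3$ and $\varphi^2-\varphi^{-2}=\sqrt5$. We work near the torus
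$$
\mathbb T=\{\zeta_1=\zeta_2=1,\ \ |x_1|=|y_2|=\varphi,\ \ |x_2|=|y_1|=\varphi^{-1}\},
$$
which lies in the ridge and has $\Gamma=0$.

For fixed $v$, write $q=Ju$. Near $\mathbb T$ the matrix $J$ has rank $3$. Put
$$
K=JJ^\top,\qquad u^\dagger=J^\top K^{-1}\mathbf 1,\qquad p^\dagger=\frac{K^{-1}\mathbf 1}{\mathbf 1^\top K^{-1}\mathbf 1}.
$$
Thus $u^\dagger$ is the least-norm solution of $Ju=\mathbf 1$. On $\mathbb T$,
$$
\nabla_u\big(B_0+\tfrac{\sqrt5}2B_1\big)=(v_0,\varphi^2\bar v_1,\varphi^{-2}\bar v_2)=(v_0/u_0)\,u.
$$
Since $\langle p,q\rangle=B_0+3(p_1-p_3)B_1+3(p_2-p_3)B_2$, it follows that
$$
p^\dagger=\Big(\tfrac13+\tfrac{\sqrt5}9,\ \tfrac13-\tfrac{\sqrt5}{18},\ \tfrac13-\tfrac{\sqrt5}{18}\Big)\quad\text{on }\mathbb T.
$$
The same holds for the second layer with $\sqrt5$ replaced by $-\sqrt5$. These two multipliers are unique and distinct, so $\mathbb T$ contains no KKT direction. Near $\mathbb T$, all entries of both exceed $1/20$.

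### E.2 The Limiting Vector Field

Fix $y$, and put $W_k=|y_k|^{-2}$ and $P=W_1+W_2$. On the ridge, up to an additive constant,
$$
\Gamma=\tfrac12\log(1+W_1|\zeta_1|^2+W_2|\zeta_2|^2)-\log(4+3s).
$$
The minimizer is the direction of $u^\dagger$. Minimizing first over $\tau$ and then over $s$ gives its coordinates:
$$
s_1=\frac{3-P}{P+9W_1W_2/P},\qquad\tau_1=\frac34\cdot\frac{W_2-W_1}P\,s_1.\tag{12}
$$
The target $(s_2,\tau_2)$ of the second layer is given by (12) with $W_k=|x_k|^{-2}$. Both minima are non-degenerate, because on $\mathbb T$ the quadratic part of $\Gamma$ in $(s,\tau)$ is
$$
\tfrac3{32}s^2+\tfrac18W_1(\tau+\tfrac34s)^2+\tfrac18W_2(\tau-\tfrac34s)^2 .
$$

At a ridge point, scale $u$ so that $Ju=\mathbf 1$. Let $F_1$ be the velocity of the direction of $((1-h)u+hu^\dagger,v)$ at $h=0$. Define $F_2$ in the same way for the second layer. These are smooth vector fields on the ridge. The field $F_1$ fixes $y$, the field $F_2$ fixes $x$, and
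$$
(F_is,\,F_i\tau)=\frac{4+3s}{4+3s_i}\,(s_i-s,\ \tau_i-\tau).
$$
By non-degeneracy, near $\mathbb T$,
$$
-F_i\Gamma\asymp(s_i-s)^2+(\tau_i-\tau)^2.\tag{13}
$$

Put $\ell_1=\log(\varphi|y_1|)$, $\ell_2=\log(|y_2|/\varphi)$ and $\vartheta_k=\arg x_k$. Then $(s,\tau,\ell_1,\ell_2,\vartheta_1,\vartheta_2)$ are coordinates on the ridge, and the fields do not depend on $\vartheta$. To first order at $\mathbb T$ we have $\log|\zeta_k|=s$, and hence
$$
\begin{gathered}
s_1=\tfrac13(\varphi^2\ell_1+\varphi^{-2}\ell_2),\qquad s_2=s-\tfrac13(\varphi^{-2}\ell_1+\varphi^2\ell_2),\\
\tau_1=-\tfrac{\sqrt5}4s_1,\qquad\tau_2=\tfrac{\sqrt5}4s_2,\qquad\Gamma=\tfrac{\sqrt5}4(\ell_2-\ell_1).
\end{gathered}\tag{14}
$$
Define
$$
f_1=s_1-s,\qquad f_2=s_2-s,\qquad f_3=\tau+\tfrac{\sqrt5}4(f_1-f_2),\qquad Z=(f_1,f_2,f_3,\Gamma).
$$
By (14), $(Z,\vartheta)$ are also coordinates on the ridge near $\mathbb T=\{Z=0\}$. Their defining formulas are smooth off the ridge as well. We use the maximum norm for $f$ and $Z$.

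To first order, (14) gives $s+f_1+f_2=-\frac43\Gamma$. Consequently
$$
\tau_1-\tau=\tfrac{\sqrt5}3\Gamma+O(|f|+|Z|^2).\tag{15}
$$

**Lemma E.1.** *The field $F=F_1+F_2$ satisfies*
$$
Ff_k=-\lambda_kf_k+O(|Z|^2),\qquad F\vartheta_k=\tfrac{\sqrt5}3\Gamma+O(|f|+|Z|^2),
$$
*where $\lambda=(1,1,2)$. Moreover $-F\Gamma\asymp\Gamma^2$ when $\Gamma>0$ and both $\Gamma$ and $|f|/\Gamma$ are small.*

*Proof.* We compute modulo $O(|Z|^2)$. The field $F_1$ fixes $\ell$ and has $F_1s=f_1$. So (14) gives $F_1f_1=-f_1$ and $F_1f_2=0$. The field $F_2$ has $F_2\ell_k=F_2s=f_2$. So $F_2f_1=0$ and $F_2f_2=-f_2$. Next,
$$
F\tau=\tau_1+\tau_2-2\tau=-\tfrac{\sqrt5}4(f_1-f_2)-2\tau,
$$
which gives $Ff_3=-2f_3$.

Only $F_1$ moves $x$, so $F\vartheta_k=F_1\arg\zeta_k=\tau_1-\tau\pm\frac34f_1$. The remaining claims follow from (13) and (15). ∎

### E.3 One Stage of Training

**Lemma E.2.** *There are a neighborhood $U$ of $\mathbb T$ and constants $c_0\in(0,\frac13)$ and $D_0$ with the following property. Suppose that layer $i$ is trained alone from $\alpha=a$ to $\alpha=a+\Delta$, where $D_0\le\Delta\le a/D_0$. Suppose that initially the direction is in $U$ and $\min_np_n\ge c_0$. Then $\min_np_n\ge c_0$ at the end of the stage. At both ends the direction is within $O(1/a)$ of the ridge, and the change in $(Z,\vartheta)$ is*
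$$
\frac\Delta aF_i(Z)+O\Big(\frac{\Delta^2}{a^2}+\frac1a\Big).
$$

*Proof.* We treat $i=1$; the other case is the same. Equation (2) is invariant under $(u,v)\mapsto(cu,v/c)$, so we may assume $v_0=1$. Then $K$ and $K^{-1}$ are uniformly bounded.

During the stage $q'=Kp/(p^\top Kp)$. Since $Kp^\dagger$ is a multiple of $\mathbf 1$, the divergence $\Psi=\mathrm{KL}(p^\dagger\|p)$ satisfies
$$
\Psi'=\langle p^\dagger,q'\rangle-1=-\frac{(p-p^\dagger)^\top K(p-p^\dagger)}{p^\top Kp}\le-c\|p-p^\dagger\|^2.
$$
Take $c_0=e^{-20(1+\log3)}$. As $p_n^\dagger\ge1/20$, the bound $\Psi\le1$ implies $\min_np_n\ge c_0$, while $\Psi\ge1$ implies $\|p-p^\dagger\|\ge c$. Initially $\Psi\le\log(1/c_0)$. So $\Psi\le1$ at the end of the stage if $D_0$ is large.

Thus $q=\alpha\mathbf 1+O(1)$ at both ends. Initially $u=a\tilde u+O(1)$ for some $\tilde u$ with $J\tilde u=\mathbf 1$, and $u_0=B_0/(4+3s)\asymp a$. The increment of $u$ lies in the row space of $J$, so it equals $J^\top K^{-1}$ times the increment of $q$. At the end of the stage, therefore,
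$$
u=a\tilde u+\Delta\,u^\dagger+O(1)=(a+\Delta)\big((1-h)\tilde u+hu^\dagger\big)+O(1),\qquad h=\frac\Delta{a+\Delta}.
$$
Taylor's formula and the definition of $F_1$ give the claim. By (5), $\|\hat w_1'\|\le1/(2\alpha)$. So the direction moves by $O(\Delta/a)$ during the whole stage, and the estimate applies to the continuous lifts of the angles. ∎

### E.4 Proof of Theorem 4.6

Take $a_0\ge D^5$. Sweep $r$ starts at $b_r=a_0+2\sum_{j<r}D_j$. Put $h_r=D_r/b_r$. Then $h_r\le4/r$ and $h_r\le r/D^4$, which together give $h_r\le3D^{-1}r^{-1/2}$. Also $\sum_rh_r=\infty$, because $b_{r+1}=(1+2h_r)b_r\to\infty$.

Let a superscript $(r)$ mark values at the start of sweep $r$. As long as the trajectory stays in $U$, two applications of Lemma E.2 give
$$
(Z,\vartheta)^{(r+1)}=(Z,\vartheta)^{(r)}+h_r\big(F(Z^{(r)})+O(\varepsilon_r)\big),\qquad\varepsilon_r:=h_r+\frac1{D_r}\le\frac{4}{D\,r^{\epsilon/2}}.\tag{16}
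$$

Write $\Gamma_r=\Gamma^{(r)}$. We choose a constant $C_1$, then a small $\Gamma_\circ$ depending on $\epsilon$, and then any sufficiently large $D\ge32/\Gamma_\circ^3$. We consider the initializations with direction in $U$ and
$$
\Gamma_\circ/2<\Gamma_1<\Gamma_\circ,\qquad|f^{(1)}|<C_1\Gamma_1^2,\qquad\min_np_n>c_0,\qquad a_0>D^5.
$$
This set is open. It is non-empty, since it contains the large multiples of a ridge point with $f=0$ and $\Gamma=\frac34\Gamma_\circ$, for which $p$ is uniform. We claim that for all $r$,
$$
|f^{(r)}|\le C_1\Gamma_r^2,\qquad\Gamma_1r^{-\epsilon/6}\le\Gamma_r\le\Gamma_1.\tag{17}
$$

Assume (17) up to sweep $r$. The direction is then within $O(\Gamma_\circ+1/a_0)$ of $\mathbb T$, and it moves by $O(h_r)$ during the sweep. So it stays in $U$, and (16) applies. If $C_1\Gamma_\circ$ is small, then $|Z^{(r)}|=\Gamma_r$. Moreover $\varepsilon_r\le\Gamma_r^3$ by the choice of $D$. Lemma E.1 now gives
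$$
|f^{(r+1)}|\le(1-h_r)|f^{(r)}|+C_2h_r\Gamma_r^2,\qquad c\,h_r\Gamma_r^2\le\Gamma_r-\Gamma_{r+1}\le C_3h_r\Gamma_r^2,\tag{18}
$$
where $c,C_2,C_3$ do not depend on $C_1$.

Choose $C_1=2C_2$. For small $\Gamma_\circ$ we obtain
$$
|f^{(r+1)}|\le C_1(1-h_r/2)\Gamma_r^2\le C_1\Gamma_{r+1}^2,\qquad\frac{\Gamma_{r+1}}{\Gamma_r}\ge1-\frac{4C_3\Gamma_\circ}r\ge\Big(\frac r{r+1}\Big)^{\epsilon/6}.
$$
This proves (17) by induction.

By (18), $1/\Gamma_{r+1}-1/\Gamma_r\asymp h_r$, so $\Gamma_r\to0$. Also
$$
\sum_rh_r\Gamma_r^2\le\frac{\Gamma_1}c<\infty,\qquad\sum_rh_r\Gamma_r\asymp\sum_r\log\frac{\Gamma_r}{\Gamma_{r+1}}=\infty.
$$
By (16), (17) and Lemma E.1, for $k=1,2$,
$$
\vartheta_k^{(r+1)}-\vartheta_k^{(r)}=\tfrac{\sqrt5}3h_r\Gamma_r+O(h_r\Gamma_r^2).
$$
Hence $\vartheta_1\to\infty$, while $\vartheta_1-\vartheta_2$ converges.

The vector $Z^{(r)}$, the distance to the ridge, and the motion within a sweep all tend to zero. So the limit set is exactly a circle $\{\vartheta_1-\vartheta_2=\text{const}\}$ in $\mathbb T$. On $\mathbb T$ we have $\|u\|=2u_0$ and $\|v\|=2v_0$. The normalized test output is therefore $\frac\varphi4\cos\vartheta_1+o(1)$. ∎

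## F Cyclic Schedules and Clock Time

**Proof of Corollary 4.4.** The equivalence follows from Theorems 4.2 and 4.3, since a finite $S$ tends to zero as $a_0\to\infty$. It remains to treat cyclic schedules.

Among the sweeps that overlap a given round, those strictly between the first and the last have $\sum D_r<1$. Otherwise the round would have ended earlier. Their union thus has length less than $m$. The first and last sweeps contribute at most $m$ stages each. So the schedule is regular with $B=3m$.

If $D_r\ge1$, every sweep $(b_r,b_{r+1}]$ contains the end of a round. It contains at most $m$ such ends, because every round has a switch in its interior. Hence
$$
\sum_r\frac1{b_{r+1}}\le S-\frac1{a_0}\le m\sum_r\frac1{b_r},\qquad b_r=a_0+m\sum_{j<r}D_j.\qquad∎
$$

**Proof of Corollary 4.8.** (a) By Appendix A, the contribution of layer $i$ to $d\alpha/dt$ is of order $\eta_ie^{-\alpha}\alpha^2/\rho_i^2$, and
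$$
\frac{d\rho_i^2}{dt}=2k_i\eta_i\mathcal L\nu\asymp\eta_ie^{-\alpha}\alpha.
$$
Both rates are bounded. So on each window $[jT,(j+1)T]$, the quantities $\alpha$, $e^{-\alpha}$ and $\rho_i$ vary by bounded factors. The increments of the $\rho_i^2$ over a window are then comparable across layers, so the norms themselves are comparable at all times. It follows that in each window every layer contributes at least a fixed fraction of the increase of $\alpha$. This increase is bounded and $\alpha\to\infty$, so the rounds have bounded length.

(b) For the network of Appendix C,
$$
\|g_i\|\ge\nu/\rho_i\ge\tilde\gamma(\theta(0))\prod_{j\ne i}\rho_j(0)\ge1
$$
when the initial scale is large. Thus $de^\alpha/dt\ge1$ and $\alpha(t)\ge\max(a_0,\log t)$. Every completed round contains a switch, so $a_r\ge\alpha(t_r)$. Therefore
$$
S\le\frac1{a_0}+\sum_j\frac1{\max(a_0,\log t_j)},
$$
which tends to zero as the initial scale grows. Theorem 4.3 applies. ∎
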